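# Trading Influence for Profit over Social Networks: A Doubly Logarithmic Exchange Rate for Linear Thresholds and Regular Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Linear Threshold model with user Valuations (LT-V) of Lu and Lakshmanan, each user is quoted a personal price and only buyers pass on influence. Zero prices maximize adoption, while revenue-maximizing prices can destroy almost all of it. We ask how much revenue can be earned by giving up an $\varepsilon$ fraction of the adoption.

Consider any network with $n$ users, given seeds, and i.i.d. regular valuations. We show that one price vector earns an $\Omega(\varepsilon/(\log\log n)^2)$ fraction of the optimal revenue while keeping a $1-\varepsilon$ fraction of the zero-price spread. It also keeps a $1-\varepsilon$ fraction of the zero-price adoption probability of every user for whom that probability is at least $n^{-2}$. Prices with this revenue and per-user guarantee can be found in randomized polynomial time.

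For the per-user guarantee, the factor $(\log\log n)^2$ is optimal whenever $\varepsilon\le 1/\ln\ln n$, even with one seed and uniform valuations. Keeping any fixed fraction of the total spread can already cost a factor $\Omega(\log\log n)$. On acyclic networks the doubly logarithmic factor disappears. The main tool is a new inequality for self-avoiding paths of finite Markov chains.

## 1 Introduction

A company that markets a product by word of mouth usually wants both many customers and high revenue. Influence maximization [8] addresses the first goal. To address the second, Lu and Lakshmanan [10] introduced the LT-V model and the profit maximization problem (ProMax). In their model an influenced user buys only if her valuation covers her price, and a user who declines influences nobody.

The two goals therefore conflict. Giving the product away reaches the most people and earns nothing. Revenue-optimal prices can shrink the expected number of adopters from $\Omega(n)$ to $O(\log n)$ (Proposition 1). We study the exchange rate between these extremes:

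*If the company may sacrifice an $\varepsilon$ fraction of each user's chance of adopting, what fraction of the optimal revenue can it collect?*

Tossing a coin between the two extreme campaigns is no answer, since either outcome may fail one goal entirely. As in ProMax, we ask for a single price vector. We take the seeds as given, so their cost is sunk, and all our ratios concern revenue.

For regular valuations on acyclic networks, an $\varepsilon$ fraction of the optimal revenue is always available (Proposition 2). Cycles change the answer, but by remarkably little. For i.i.d. regular valuations, and protecting all users whose zero-price adoption probability is at least $n^{-2}$, the available fraction is

$$\Omega\!\left(\frac{\varepsilon}{(\log\log n)^2}\right)$$

on every network (Corollary 1). This is tight for all $\varepsilon\le1/\ln\ln n$ (Theorem 4). For constant $\varepsilon$ we place the worst-case loss between $\log\log n$ and $(\log\log n)^2$, and leave that gap open. A user-by-user version allows different regular distributions (Theorem 2).

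The proof also yields a linear program for the prices (Theorem 3). Even if spread is ignored, this is an $O((\log\log n)^2)$-approximation for LT-V pricing on arbitrary networks, with given seeds and i.i.d. regular valuations.

**Road-map.** Sec. 2 reviews the model and earlier work. Sec. 3 defines the problem and proves the path inequality. Sec. 4 constructs the prices, Sec. 5 gives the lower bounds, and Sec. 6 concludes.

## 2 Background and Related Work

Kempe et al. [8] showed that the Linear Threshold model is equivalent to reachability in a random *live-edge* graph, in which each user keeps at most one incoming edge. Activation probabilities are consequently sums over simple paths [4, 13]. Venkatramanan and Kumar [13] interpret these sums through the Markov chain on the reversed edges, and we use their viewpoint.

**The LT-V Model.** The network is a directed graph on $n$ users, without self-loops, with weights $w_{z,u}\ge0$ satisfying $\sum_z w_{z,u}\le1$. Each user $u$ has a uniform threshold in $[0,1]$ and a valuation with distribution function $F_u$, all independent. The users in a nonempty seed set $S$ start out *influenced*. Any other user becomes influenced when the weight from her adopting in-neighbors reaches her threshold. An influenced user *adopts* if her valuation is at least her price $p_u$.

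Lu and Lakshmanan [10] proved that profit is submodular in $S$ for fixed prices. Their algorithms charge all non-seeds the myopically optimal price and have no guarantee against optimal price vectors. Later guarantees, such as those of Tang et al. [12] and Jin et al. [6], concern seed selection with fixed benefits. Arthur et al. [2] obtained a constant-factor approximation for pricing from given seeds. They consider unweighted undirected networks and different buyer models, with no requirement on spread.

The closest work in motivation is that of Zhu et al. [14], who pointed out the conflict between influence and profit in price-dependent cascades and optimized a combination of the two. Revenue–welfare trade-offs have been studied for auctions [5] and large markets [1], where buyers do not relay the product. We know of no earlier worst-case bound on the exchange rate in LT-V.

We use several classical ideas: revenue curves [3], loop erasure and last-exit decompositions [11], and Khas'minskii's method [9] for bounding exponential moments.

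## 3 Influence-Preserving Prices and Their Properties

Sec. 3.1 states the problem, Sec. 3.2 treats acyclic networks, and Sec. 3.3 proves the inequality needed in general.

### 3.1 Model and Problem Definition

We assume that each $F_u$ is an increasing bijection of $[0,1]$. A price is then equivalent to its *rejection probability* $x_u=F_u(p_u)$. An influenced user pays $R_u(x_u)$ in expectation, where $R_u(x)=(1-x)F_u^{-1}(x)$. The distribution is *regular* if $R_u$ is concave. Uniform and truncated normal distributions are regular. Regularity gives

$$R_u(cx)\ge cR_u(x)\qquad(0\le c\le1).\tag{1}$$

Write $ip(u|\mathbf p)$ and $ap(u|\mathbf p)=(1-x_u)\,ip(u|\mathbf p)$ for the probabilities that $u$ is influenced and adopts. The revenue from $u$ is $r_u(\mathbf p)=ip(u|\mathbf p)R_u(x_u)$. Put

$$R^*=\max_{\mathbf p}\sum_u r_u(\mathbf p),\qquad h(u)=ap(u|\mathbf 0),\qquad h_S=\sum_u h(u).$$

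Thus $h_S$ is the classical influence spread of $S$. Users with $h(u)=0$ play no role and are discarded.

**Definition 1.** A price vector $\mathbf p$ is *$\varepsilon$-preserving* if $ap(u|\mathbf p)\ge(1-\varepsilon)h(u)$ for every user with $h(u)\ge n^{-2}$.

**The Backward Walk.** Add an absorbing node $o$. From a seed, the walk moves to $o$. From a non-seed $u$, it moves to $z$ with probability $w_{z,u}$ and dies with the remaining probability. The *weight* $w(\gamma)$ of a finite walk $\gamma$ is the product of its transition probabilities. A *path* is a walk without repeated nodes. The colored live-edge description in the proof of [10, Theorem 4] gives

$$ip(u|\mathbf p)=\sum_{\text{paths }\gamma:\,u\to o}w(\gamma)\prod_{z\in\gamma\setminus\{u,o\}}(1-x_z).\tag{2}$$

In particular, $h(u)$ is the total weight of the paths from $u$ to $o$. Let $\beta^u$ be a random such path, equal to $\gamma$ with probability $w(\gamma)/h(u)$. The union bound yields

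$$ap(v|\mathbf p)\ge h(v)\Big(1-\sum_u\Pr[u\in\beta^v]\,x_u\Big).\tag{3}$$

Optimal prices can be far from preserving.

**Proposition 1.** *For all large $n$ there is a network with one seed and uniform valuations in which $h_S\ge n/4$, but the revenue-optimal prices produce $O(\log n)$ expected adopters.*

*Proof.* Take a directed line $0\to1\to\dots\to n-1$ with seed $0$, and let $k=\lceil2\ln n\rceil$. Give the first $k^2$ edges weight $1-k^{-2}$ and the others weight $1$. Then $h\ge1/4$ everywhere.

Given that $i$ is influenced, the revenue from $i$ onward is $(1-p_i)(p_i+y_i)$, where $y_i$ is the later revenue given that $i$ adopts. By backward induction, the unique optimum is $p_i=(1-y_i)/2$, with value $(1-p_i)^2\le1$. Hence $p_i=f(p_{i+1})$ for $i<k^2$, where
$$f(p)=\tfrac12\big(1-(1-k^{-2})(1-p)^2\big).$$
The function $f$ is increasing, and $f(p)\ge p+1/(4k^2)$ for $p\le1/(2k)$. So $p_i\ge1/(2k)$ for all $i\le k^2-2k$. The expected number of adopters is at most $2k+ne^{1-k/2}\le2k+e$. ∎

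### 3.2 A Restricted Special Case: Acyclic Networks

**Proposition 2.** *On an acyclic network with regular valuations, for every $\varepsilon\in(0,1)$ some price vector earns at least $\varepsilon R^*$ and gives every user $u$ adoption probability at least $(1-\varepsilon)h(u)$.*

*Proof.* Let $\mathbf p$ be optimal and $a_u=ip(u|\mathbf p)$. Put $a'_u=\varepsilon a_u+(1-\varepsilon)h(u)$, and define $\mathbf p'$ by $x'_u=\varepsilon x_ua_u/a'_u$. On an acyclic network, (2) gives $ip(u|\cdot)=\sum_z w_{z,u}\,ap(z|\cdot)$ for non-seeds. Induction in topological order shows that
$$ip(u|\mathbf p')=a'_u,\qquad ap(u|\mathbf p')=\varepsilon\,ap(u|\mathbf p)+(1-\varepsilon)h(u).$$
By (1), $r_u(\mathbf p')\ge\varepsilon r_u(\mathbf p)$. ∎

### 3.3 Properties of Influence Paths in the General Case

This subsection applies to any finite substochastic Markov chain with an absorbing node $o$ reachable from every node. For a set $T\not\ni o$, let $g_T(u)$ be the total weight of the paths from $u$ to $o$ that avoid $T$ after their first node.

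**Theorem 1 (Path inequality).** *There is an absolute constant $C\ge1$ such that, for every node $v$ and every set $T\not\ni o$,*
$$\sum_{u\in T}\Pr[u\in\beta^v]\,\frac{g_T(u)}{h(u)}\le K(h(v)),\qquad\text{where }K(s)=C\ln^2\!\big(3+\ln(1/s)\big).$$

In an acyclic chain, the term for $u$ is the probability that $u$ is the last node of $T$ on $\beta^v$, so the sum is at most $1$. With cycles, a path counted by $g_T(u)$ may run into the part of $\beta^v$ before $u$. Three lemmas control these collisions.

We need some notation. Nodes of a path $P$ are indexed $0,\dots,|P|$, and $P_{\le j}$ denotes a prefix.

- $W(P)$ is the total weight of the continuations that extend $P$ to a path ending at $o$. It is at most the value of $h$ at the last node of $P$.
- $H(v,u)$ is the total weight of the paths from $v$ to $u$.
- $H(v,D)$ is the total weight of the paths from $v$ that end on first entering the set $D$.

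We repeatedly use two facts. A prefix-free family of walks from $v$ has total weight at most $1$. If its members are paths, then also $\sum w(P)W(P)\le h(v)$.

**Descents.** Run the walk while erasing loops, so that its state is a path. A step to a new node appends that node. A step to the node with index $j$ truncates the state to its prefix ending there, and we call this a *cut of height $j$*. The *descent* is the longest initial sequence of cuts with strictly decreasing heights. Let $\rho(P)$ be the probability that the descent started from state $P$ contains a cut of height $|P|$.

**Lemma 1.** *For every path $P$, we have $\sum_{P'}w(P')\rho(P')\le4w(P)$, where $P'$ ranges over the paths extending $P$, including $P$.*

*Proof.* Once a cut below height $|P|$ occurs, the descent cannot acquire a cut of height at least $|P|$. So we may delete all but the last node of $P$ and assume $|P|=0$. The sum is then the expected number $N<\infty$ of cuts in the descent.

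For a path $P'$, let $\phi(P')$ be the expected number of cuts in the descent from $P'$, counted only when the first cut has height below $|P'|$. Let $\omega$ be the maximal initial part of the walk that is a path, and let $J$ be the height of the first cut. Put $\Phi=1+\phi(\omega_{\le J})$. If there is no cut, put $\Phi=0$ and regard all inequalities involving $J$ as false. By the Markov property,
$$N=\mathbb E\Phi,\qquad \phi(P')=\mathbb E\big[\Phi\,\mathbf 1_{J<|P'|}\mid \omega\text{ begins with }P'\big].$$

Fix $t>0$. Let $\sigma$ be the first $j$ with $\phi(\omega_{\le j})\ge t$, and let $b=\Pr[\sigma<\infty]$. Since $\Phi<1+t$ when $J<\sigma$,
$$tb\le\mathbb E[\Phi\,\mathbf 1_{J<\sigma<\infty}]\le\min\{N,\ (1+t)\Pr[J<\sigma<\infty]\}.$$
Thus $b\le\min\{1,N/t\}$ and
$$\Pr[\Phi\ge1+t]\le\Pr[\sigma\le J]\le b-\frac{tb}{1+t}=\frac b{1+t}.$$
Integrating gives
$$N\le1+\int_0^\infty\frac{\min\{1,N/t\}}{1+t}\,dt\le2+\ln(1+N),$$
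which forces $N\le4$. ∎

**Splicing.** A *pair* from $v$ consists of paths $P:v\to u$ and $Q:u\to o$, which may intersect. Its weight is $w(P)w(Q)$. It is a *first-entry pair for $D$* if $P\cap D=\{u\}$, and a *last-exit pair for $Z$* if $Q\cap Z=\{u\}$.

Let $z=P_j$ be the first node of $P$ that lies on $Q$. Following $P$ to $z$ and then $Q$ to $o$ gives a path, the *splice* of the pair. We call $j$ its *index*.

**Lemma 2.** *Fix a path $\gamma:v\to o$, and consider either the first-entry pairs for one set or the last-exit pairs for one set. At most one pair with $z=u$ has splice $\gamma$, and its weight is $w(\gamma)$. The pairs with $z\ne u$, splice $\gamma$ and index $j$ have total weight at most $w(\gamma)\rho(\gamma_{\le j})$.*

*Proof.* If $z=u$, then $u$ is the first node of $D$, or the last node of $Z$, on $\gamma$. This determines the pair.

Otherwise the pair consists of $\gamma$ and the closed walk that follows $P$ from $z$ to $u$ and $Q$ back to $z$. The closed walk determines the pair by the same rule. It visits $z$ only at its ends, so these closed walks form a prefix-free family.

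Run one of them from state $\gamma_{\le j}$. No cut occurs along $P$. Along $Q$, the state is a prefix $P_{\le i}$ followed by nodes of $Q$, where $Q$ has already visited $P_i$. As $Q$ repeats no node, the next cut has height below $i$. So the heights strictly decrease. None is below $j$, by the choice of $z$, and the last step is a cut of height $j$. Each closed walk thus realizes the event defining $\rho(\gamma_{\le j})$. ∎

Let $\Psi_Z(v)=\sum_{u\in Z}H(v,u)g_Z(u)$ be the total weight of the last-exit pairs for $Z$ from $v$.

**Lemma 3.** *For all $v$, $D$ and $Z\not\ni o$:*

*(a) Both $\Psi_Z(v)$ and $H(v,D)\min_{u\in D}h(u)$ are at most $5h(v)\ln(e/h(v))$.*

*(b) If $h\le\delta$ on $Z$, then $\Psi_Z(v)\le18\delta$.*

*(c) $\sum_{u\in Z}H(v,u)g_Z(u)/\sqrt{h(u)}\le C_0\sqrt{h(v)}$ for an absolute constant $C_0$.*

*Proof.* The prefix-minimal paths from $v$ with $W>t$ have total weight at most $\min\{1,h(v)/t\}$. Apply Lemma 1 to each and integrate over $t$. For every $\lambda>0$ this gives
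$$\sum_{P\text{ from }v}w(P)\rho(P)\min\{W(P),\lambda\}\le4\int_0^\lambda\min\{1,h(v)/t\}\,dt.\tag{4}$$

(a) By Lemma 2, either family of pairs has weight at most $h(v)+\sum_Pw(P)\rho(P)W(P)$. Use (4) with $\lambda=1$.

(b) Let $\Psi^*=\max_v\Psi_Z(v)$. Splitting $P$ at its first node in $Z$ shows that the maximum is attained in $Z$. Pairs in which some prefix of $P$ has $W>2\delta$ weigh at most $h(v)\Psi^*/(2\delta)$, by splitting at the shortest such prefix. Apply Lemma 2 and (4) to the other pairs:
$$\Psi_Z(v)\le\frac{h(v)}{2\delta}\Psi^*+h(v)+4\int_0^{2\delta}\min\{1,h(v)/t\}\,dt.\tag{5}$$
At a maximizer in $Z$, this yields $\Psi^*\le\Psi^*/2+9\delta$.

(c) Let $Z_i=\{u\in Z:2^{i-1}<h(u)/h(v)\le2^i\}$. The ratio $\Psi_{Z_i}(v)/h(v)$ is at most $18\cdot2^i$ for $i\le0$, by (b). It is at most $18+4i$ for $i\ge1$, by (b) and (5). Multiply these bounds by $2^{(1-i)/2}$, sum over $i$, and use $g_Z\le g_{Z_i}$. ∎

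Part (a) alone bounds the sum in Theorem 1 by $O(\ln(e/h(v)))$. To do exponentially better, we group the nodes into levels according to $h$. We then charge a level only when the path's chance of avoiding $T$ from then on rises past a threshold, or when the path next meets $T$.

*Proof of Theorem 1.* Write $\beta=\beta^v$ and set
$$L=3+\ln(1/h(v)),\qquad\Lambda=L^3,\qquad\lambda_k=h(v)\Lambda^k,$$
$$D_k=\{u:h(u)\ge\lambda_k\},\qquad T_k=T\cap(D_k\setminus D_{k+1}).$$
Let $\tau_k$ be the time at which $\beta$ first enters $D_k$. Lemma 3(a) gives
$$H(v,D_k)\le5L\Lambda^{-k}.\tag{6}$$

Since $\Pr[u\in\beta]\le H(v,u)h(u)/h(v)$, nodes with $h(u)<h(v)$ contribute at most $18$, by Lemma 3(b). There remain at most $L$ levels, namely those $k\ge0$ with $\lambda_k\le1$. Call such a level *inner* if $\lambda_{k+4}\le1$, so that $o\in D_{k+4}$. At most four levels are not inner.

**Step 1: moment bounds.** Define
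$$\Sigma_k=\sum_{u\in\beta\cap T_k}\frac{g_{T_k}(u)}{h(u)},\qquad M_k=\sum_{\tau_{k-1}\le j<\tau_{k+2}}\rho(\beta_{\le j}),$$
taking $M_k=0$ if $k$ is not inner. For either sum, let $e_r$ be the $r$-th elementary symmetric polynomial of its terms, for $r\ge1$.

The path $\beta$ visits $u_1,\dots,u_r\in T_k$ in order with probability at most
$$H(v,u_1)\cdots H(u_{r-1},u_r)\,h(u_r)/h(v).$$
Use $h(u_r)\le\sqrt{\lambda_{k+1}h(u_r)}$, sum over $u_r,\dots,u_2$ by Lemma 3(c), and sum over $u_1$ by Lemma 3(a). For $\Sigma_k$ this gives $\mathbb Ee_r\le5L\sqrt\Lambda\,C_0^{r-1}$.

For $M_k$, every prefix involved has $W<\lambda_{k+2}$. Applying Lemma 1 $r$ times gives
$$\mathbb Ee_r\le H(v,D_{k-1})\,4^r\lambda_{k+2}/h(v)\le5L\Lambda^34^r.$$

Put $c=\max\{C_0,4\}$. All terms lie in $[0,1]$, and $e^{y/2}\le1+y$ on $[0,1]$. So both $X=\Sigma_k$ and $X=M_k$ satisfy
$$\mathbb Ee^{X/(4c)}\le1+\sum_{r\ge1}(2c)^{-r}\mathbb Ee_r\le1+5L^{10}.$$
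Truncating at a large multiple of $\ln L$, we get, for every event $\mathcal E$,
$$\mathbb E[(1+\Sigma_k+M_k)\mathbf 1_{\mathcal E}]\le O(\ln L)\Pr[\mathcal E]+1/L.\tag{7}$$
In particular, the levels that are not inner contribute $O(\ln L)$. From now on $k$ is inner.

**Step 2: discarding exceptional pairs.** On the last-exit pairs for $T_k$ from $v$, define the measure
$$\mu_k(P,Q)=\Pr[\beta\text{ begins with }P]\,\frac{w(Q)}{h(u)}\le\frac{w(P)w(Q)}{h(v)}.\tag{8}$$
Its total mass is $\mathbb E\Sigma_k\le5L$. The contribution of $T_k$ to the theorem is the mass of the pairs in which $Q$ avoids $T$ after $u$.

Consider a path $\gamma$ to $o$ that starts outside $D_{k+3}$. Split it at its first entries into $D_{k+3}$ and $D_{k+4}$, writing $\gamma=\gamma^1\gamma^2\gamma^3$ with shared endpoints. Call $\gamma$ *tame* if $\gamma^2\subseteq D_{k+2}$ and $\gamma^3\subseteq D_{k+3}$. Call a pair *ordinary* if:

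1. $P$ avoids $D_{k+2}$;
2. $Q$ avoids the set $A$ of nodes that $P$ visits before first entering $D_{k-1}$;
3. $Q$ is tame.

Pairs violating condition 1 weigh at most $H(v,D_{k+2})\cdot18\lambda_{k+1}$, by Lemma 3(b).

For a pair violating condition 2, split the walk $PQ$ at its first entry into $D_k$ and at its next visit to $A$. That visit occurs in $Q$, so the last piece is a path to $o$ from a node with $h<\lambda_{k-1}$. The walk determines the pair, and the middle pieces are prefix-free once the first piece is fixed. These pairs therefore weigh at most $H(v,D_k)\lambda_{k-1}$.

Suppose condition 1 holds and condition 3 fails. Then, for some $i\in\{k+3,k+4\}$, the path $Q$ leaves $D_{i-1}$ after first entering $D_i$. Truncate $Q$ at that entry, and apply Lemma 3(a) to the chain with $D_i$ merged into $o$. Since $H(v,D_i)\ge h(v)$, the truncated pairs weigh at most $5L\,H(v,D_i)$. The possible remainders of $Q$ weigh at most $\lambda_{i-1}$, by splitting at the first node outside $D_{i-1}$.

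By (6) and (8), the pairs that are not ordinary have $\mu_k$-mass $O(L^2/\Lambda)=O(1/L)$.

**Step 3: a quantity preserved by splicing.** Let $\gamma$ be tame. The tame continuations of $\gamma^1\gamma^2$ are the paths to $o$ inside $D_{k+3}$ that start at the end of $\gamma^2$ and otherwise avoid $\gamma^2$. This family depends only on $\gamma^2$. Let $Y_k(\gamma)$ be the fraction of it, by weight, that avoids $T$ after the first node. Put $Y_k(\gamma)=0$ if $\gamma$ is not tame.

Fix $P,Q^1,Q^2$ and sum over the tame continuations, all of which avoid $T_k$. This shows that
$$\mu_k\{Q\text{ is tame and avoids }T\text{ after }u\}\le\int Y_k(Q)\,d\mu_k.$$
Hence the inner levels together contribute at most
$$O(1)+\int_0^1s(\theta)\,d\theta,\qquad s(\theta)=\sum_k\mu_k\{\text{ordinary pairs with }Y_k(Q)\ge\theta\}.\tag{9}$$

Let $\gamma$ be the splice of an ordinary pair and $j$ its index. Conditions 1 and 2 give $\tau_{k-1}\le j<\tau_{k+2}$, with times measured along $\gamma$. The splicing node is outside $D_{k+2}$, so by condition 3 it lies on $Q^1$. Thus $\gamma^2\gamma^3=Q^2Q^3$ and $Y_k(\gamma)=Y_k(Q)$.

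**Step 4: charging to switch times.** Fix $\theta\in(0,1]$ and let
$$\eta_j=\Pr[\beta\text{ avoids }T\text{ after time }j\mid\beta_{\le j}].$$
Set $\sigma'_0=0$. Let $\sigma_r$ be the first $j\ge\sigma'_{r-1}$ with $\eta_j\ge\theta/2$, and let $\sigma'_r$ be the first $j>\sigma_r$ with $\beta_j\in T$. The finite values of $\sigma_r$ and $\sigma'_r$, for $r\ge1$, are the *switch times*.

The events $\{\sigma_r<\infty=\sigma'_r\}$ are disjoint, and each has probability at least $(\theta/2)\Pr[\sigma_r<\infty]$. So the expected number of switch times is at most $4/\theta$.

Call time $j$ *armed* if $\sigma_r\le j<\sigma'_r$ for some $r$. This depends only on $\beta_{\le j}$, and it holds whenever $\eta_j\ge\theta/2$.

Let $\mathcal N_k$ be the event that, given $\beta_{\le\tau_{k+4}}$, the probability of later leaving $D_{k+3}$ exceeds $1/2$. By Markov's inequality and (6),
$$\Pr[\mathcal N_k]\le2H(v,D_{k+4})\lambda_{k+3}/h(v)\le10/L^2.$$
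Let $\mathcal E_k$ be the event that $\mathcal N_k$ occurs or some switch time lies in
$$[\tau_{k-1},\tau_{k+2})\cup(\tau_{k-1},\tau_{k+4}].$$
A given time lies in this union for at most $3+5$ values of $k$. Hence $\sum_k\Pr[\mathcal E_k]=O(1/\theta)$.

Now take the ordinary pairs of positive mass with $Y_k(Q)\ge\theta$. Divide them according to whether the time at which $P$ first enters $D_{k-1}$ is armed.

*Armed pairs.* If $\beta$ begins with $P$, then $\sigma_r\le\tau_{k-1}<\sigma'_r$ for some $r$, and $\beta$ visits $T$ at time $|P|\in[\tau_{k-1},\tau_{k+2})$. Either $\sigma_r=|P|$ or $\sigma'_r\le|P|$, and in both cases $\mathcal E_k$ occurs. These pairs have mass at most $\mathbb E[\Sigma_k\mathbf 1_{\mathcal E_k}]$.

*Unarmed pairs.* By Step 3, the splice $\gamma$ is unarmed at $\tau_{k-1}$ and has $Y_k(\gamma)\ge\theta$. If $\gamma\notin\mathcal N_k$, then $\eta_{\tau_{k+4}}\ge\theta/2$ along $\gamma$, so a switch time lies in $(\tau_{k-1},\tau_{k+4}]$. Either way $\gamma\in\mathcal E_k$. By (8) and Lemma 2, these pairs have mass at most $\mathbb E[(1+M_k)\mathbf 1_{\mathcal E_k}]$.

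Summing (7) over $k$ gives $s(\theta)=O(\ln L)/\theta$. Also $s(\theta)\le5L^2$. Splitting the integral in (9) at $\theta=L^{-2}$ bounds it by $O(\ln^2L)$. ∎

## 4 Influence-Preserving Pricing Algorithms

We first show how to modify any given price vector, and then how to compute prices without knowing an optimal one.

### 4.1 Discounting a Given Price Vector

Given $\mathbf p$ and $t\in[0,1]$, define $\mathbf p^t$ by the rejection probabilities

$$x^t_u=t\,x_u\,\frac{ip(u|\mathbf p)}{h(u)}.\tag{10}$$

**Theorem 2.** *For any network, seed set and regular valuation distributions, which may differ between users, every user $u$ satisfies*
$$ap(u|\mathbf p^t)\ge\big(1-tK(h(u))\big)h(u),\qquad r_u(\mathbf p^t)\ge t\big(1-tK(h(u))\big)r_u(\mathbf p).$$

*Proof.* Let $T$ contain each user $u$ independently with probability $x_u$. By (2), $\mathbb E[\mathbf 1_{u\in T}\,g_T(u)]=x_u\,ip(u|\mathbf p)$. Averaging Theorem 1 over $T$ gives
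$$\sum_u\Pr[u\in\beta^v]\,x^t_u\le tK(h(v))\quad\text{for all }v.\tag{11}$$
With (3), this proves the first claim. By (1),
$$h(u)R_u(x^t_u)\ge t\,r_u(\mathbf p).\tag{12}$$
The second claim follows because $ip\ge ap$. ∎

**Corollary 1.** *For i.i.d. regular valuations and every $\varepsilon\in(0,1)$, some $\varepsilon$-preserving price vector has at least $(1-\varepsilon)h_S$ expected adopters and earns $\Omega(\varepsilon/(\log\log n)^2)\,R^*$.*

*Proof.* Let $\mathbf p$ be optimal, $K_n=K(n^{-2})$ and $t=\varepsilon/(4K_n)$. Since $K$ is decreasing, $\mathbf p^t$ is $\varepsilon$-preserving.

Since $sK(s)$ is increasing, users with $h(u)<n^{-2}$ contribute at most $K_n/n$ to $\sum_uh(u)K(h(u))$. Moreover $h_S\ge1$. Also $r_u(\mathbf p)\le h(u)R^*$, because a seed alone can earn the maximum of the common revenue curve. Therefore
$$\sum_uK(h(u))h(u)\le2K_nh_S,\qquad\sum_uK(h(u))r_u(\mathbf p)\le2K_nR^*.$$
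Summing Theorem 2 over users gives at least $(1-\varepsilon/2)h_S$ adopters and revenue at least $tR^*/2$. ∎

### 4.2 Computing the Prices

Assume i.i.d. regular valuations with revenue curve $R$. Let $N=\lceil8n/\varepsilon\rceil$, and let $\tilde R\le R$ be the concave piecewise-linear interpolation of $R$ at the multiples of $1/N$. Let $h(v;u)$ be the weight of the paths from $v$ to $o$ that contain $u$, so $h(v;v)=h(v)$.

**Algorithm 1.**

1. From each user, simulate $\Theta(n^6\log n)$ backward walks, stopping at the first repeated node. Let $\hat h(v;u)$ be the empirical estimate of $h(v;u)$, and put $\hat h(v)=\hat h(v;v)$.
2. Let $U=\{v:\hat h(v)\ge n^{-2}/2\}$.
3. By linear programming, maximize $\sum_{u\in U}\hat h(u)\tilde R(x_u)$ over $x\in[0,1]^U$ subject to
$$\sum_{u\in U}\frac{\hat h(v;u)}{\hat h(v)}\,x_u\le\frac\varepsilon2\qquad(v\in U).$$
4. Quote $F^{-1}(x_u)$ to each $u\in U$, and $0$ to everyone else.

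**Theorem 3.** *Let the valuations be i.i.d. and regular, with the quantiles $F^{-1}(i/N)$ given, and let $\varepsilon\le1/2$. Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, its prices are $\varepsilon$-preserving and earn $\Omega(\varepsilon/(\log\log n)^2)\,R^*$.*

*Proof.* By Hoeffding's inequality [7], with the stated probability all estimates have error at most $n^{-3}/4$. Then $U$ contains every user with $h\ge n^{-2}$. For $v\in U$, we have $h(v)\ge n^{-2}/4$, the values $h(v)$ and $\hat h(v)$ are within a factor $2$, and each constraint coefficient is within $1/n$ of $\Pr[u\in\beta^v]$.

The constraint for $u$ forces $x_u\le\varepsilon/2$. So a feasible $x$ has $\sum_u\Pr[u\in\beta^v]x_u\le\varepsilon$ for $v\in U$. By (3), its prices are $\varepsilon$-preserving and earn at least a quarter of its objective value.

It remains to exhibit a good feasible point. Take (10) with $\mathbf p$ optimal, $K'=K(n^{-2}/4)$ and $t=\varepsilon/(8K')$. Restrict it to $U$ and round each coordinate up to a multiple of $1/N$. By (11) and $x^t_u\le t$, each constraint has left side at most $tK'+t+n/N\le\varepsilon/2$.

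Rounding raises prices and leaves acceptance probabilities above $1/2$, so it loses at most a factor $2$ in $R$. By (12), the objective is at least
$$\frac t4\sum_{u\in U}r_u(\mathbf p)\ge\frac t4\Big(1-\frac1n\Big)R^*.\qquad∎$$

## 5 Worst-Case Evaluations

We now show that the doubly logarithmic losses are real.

**Theorem 4.** *Fix $\alpha\in(0,1)$. There are networks with arbitrarily large $n$, one seed, i.i.d. uniform valuations, and $h(u)\ge1/(2n)$ for all users, such that:*

*(a) for every $\varepsilon\le1/\ln\ln n$, each $\varepsilon$-preserving price vector earns $O(\varepsilon/(\log\log n)^2)\,R^*$;*

*(b) each price vector with at least $\alpha h_S$ expected adopters earns $O(1/\log\log n)\,R^*$.*

*The implied constants depend only on $\alpha$.*

The construction has a backbone of hubs, each with a short side branch. The branch users can be reached from their hub, so they can all be charged. However, most of the influence that reaches the far end of the network travels through the branches.

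*Proof.* **The network.** Take $m$ large, and put
$$B=2^m,\qquad s=\lfloor\alpha B/2\rfloor,\qquad q_\ell=\big(2^{-B^2}(B+1)\big)^\ell,\qquad h_{\ell,j}=2^{-j}(1+j/B)\,q_{\ell-1}.$$
There are $s$ *stages*. Stage $\ell$ consists of the *layers* $(\ell,j)$ for $1\le j\le B^2$. Layer $(\ell,j)$ has $\lceil1/h_{\ell,j}\rceil$ *blocks*, each consisting of a hub and users $u_1,\dots,u_m$. The seed is regarded as the only hub of layer $(0,B^2)$.

We specify the weights through the backward walk. Moving to a layer means moving to a uniformly random hub in it. In a block of layer $(\ell,j)$:

- The hub moves to its own $u_m$ with probability $1/2$. If $j\ge2$, it moves to layer $(\ell,j-1)$ with probability $1/2$. If $j=1$, it moves to the seed with probability $q_{\ell-1}/2$.
- Each $u_i$ moves to its own hub with probability $1/2$. If $i\ge2$, it moves to $u_{i-1}$ with probability $1/2$. The user $u_1$ moves to layer $(\ell-1,B^2)$ with probability $2^{-j}$.

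Finally, each hub of the top layer $(s,B^2)$ influences its own *tail*, a directed line of $B^4$ users joined by edges of weight $1$. Then $2^{B^2}/(B+1)\le n\le2^{O(B^3)}$, so $\ln\ln n=\Theta(m)$.

**Zero-price probabilities.** Assume inductively that hubs of layer $(\ell-1,B^2)$ have $h=q_{\ell-1}$. A path from a hub of layer $(\ell,j)$ to $o$ has one of two forms.

- It uses only hubs until the seed. These paths have total weight $2^{-j}q_{\ell-1}$.
- It leaves the stage through $u_m,\dots,u_1$ in some layer $(\ell,j')$ with $j'\le j$. These paths have total weight $2^{-j}q_{\ell-1}/B$ for each $j'$.

So the hub has $h=h_{\ell,j}$, and $h_{\ell,B^2}=q_\ell$ completes the induction. Similarly,
$$h(u_i)=2^{-j}q_{\ell-1}\Big(2^{1-i}+(1-2^{-i})\big(1+\tfrac{j-1}B\big)\Big)\in\big[\tfrac12h_{\ell,j},\,2h_{\ell,j}\big].$$
Tail users have $h=q_s$. Hence $h\ge1/(2n)$ everywhere.

**The optimal revenue.** Charge $1/2$ to every $u_i$ and $0$ to everyone else. The paths from $u_i$ directly to its hub and then through hubs to the seed show that $u_i$ is influenced with probability at least $2^{-j-1}q_{\ell-1}$. Therefore
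$$R^*\ge\frac{sm}8\sum_{j=1}^{B^2}\frac B{B+j}\ge\frac{smB\ln B}8=\Omega(m^2B^2).\tag{13}$$

**An arbitrary price vector.** With uniform valuations, $x_u=p_u$. For a block $b$, put
$$\xi(b)=\sum_{u\in b}p_u,\qquad d(b)=1-\prod_{u\in b}(1-p_u)\ge\frac{\xi(b)}{1+\xi(b)}.$$
Let $\Delta_\ell$ be the mean of $d(b)$ when we choose a uniform layer of stage $\ell$ and then a uniform block in it. Put $\Delta=\sum_\ell\Delta_\ell$.

Layer $(\ell,j)$ has at most $2/h_{\ell,j}$ blocks, and its users have $h\le2h_{\ell,j}$. So the blocks together earn at most
$$4B^2\Delta\,\big(1+\max_b\xi(b)\big).\tag{14}$$
Given that its hub adopts, a tail earns at most $1-\prod_{u\in\text{tail}}(1-p_u)$. At most two top hubs adopt in expectation. Thus the seed and tails earn at most $3$, and at most $3\varepsilon$ if the prices are $\varepsilon$-preserving.

Let $a$ be the average of $ap(v|\mathbf p)/h(v)$ over the top hubs, and consider $\beta^v$ for a uniformly random top hub $v$. In each stage it reaches, the path goes through hubs to the seed with probability $1/(B+1)$. Otherwise it traverses a whole block, distributed as in the definition of $\Delta_\ell$, and moves to an independent uniform hub of layer $(\ell-1,B^2)$. With $\nu=(B/(B+1))^s\ge1-\alpha/2$, formula (2) gives
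$$a\le1-\nu+\nu\prod_\ell(1-\Delta_\ell)\le1-\nu+\nu e^{-\Delta}.\tag{15}$$

**Part (a).** Here $a\ge1-\varepsilon$, so (15) gives $\Delta=O(\varepsilon)$. Every price is at most $\varepsilon$, so $\xi(b)\le(m+1)\varepsilon=O(1)$. The revenue is $O(\varepsilon B^2)$ by (14), and this is $O(\varepsilon R^*/m^2)$ by (13).

**Part (b).** The tails contribute at least $B^4$ to $h_S$. All other users contribute at most $1+4(m+1)sB^2=o(B^4)$. The tails retain at most a fraction $a$ of their contribution, so $a\ge3\alpha/4$ for large $m$. Then (15) gives $\Delta\le\ln(4/\alpha)$. Since $\xi(b)\le m+1$, the revenue is $O(mB^2)=O(R^*/m)$. ∎

## 6 Conclusions and Discussions

Under LT-V with given seeds and i.i.d. regular valuations, optimizing either influence or revenue can ruin the other. Yet a single, efficiently computable price vector comes close on both. For $\varepsilon$-preserving prices with $\varepsilon\le1/\ln\ln n$, the worst-case fraction of the optimal revenue is $\Theta(\varepsilon/(\log\log n)^2)$, and the doubly logarithmic factor is due entirely to cycles.

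Two questions remain. First, for constant $\varepsilon$ our bounds on the loss are $\Omega(\log\log n)$ and $O((\log\log n)^2)$. We conjecture that the former is correct. Second, the construction in Sec. 5 uses strongly asymmetric weights. It would be interesting to know whether the exchange rate is constant on undirected networks with weights $1/\deg$.
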